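\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\begin{frontmatter}

\title{Entropy, Bandwidth, and the Optimal Spectrum for Continuous Time Reservoir Computers with Noisy Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately a linear reservoir computer with a nonlinear readout can track a chaotic flow observed in white noise of small amplitude $\sigma$. For a hyperbolic attractor, the least mean square error attainable with $N$ neurons is $\sigma^2(2h+\beta/N+o(1/N))$, in the limit $\sigma\to0$ followed by $N\to\infty$. Here $h$ is the Kolmogorov--Sinai entropy and $\beta$ is the equivalent bandwidth of the time derivative of the signal. The term $2h\sigma^2$ is the error of the optimal nonlinear filter, so $\beta\sigma^2/N$ is the exact cost of using a reservoir. A law of the same form holds for forecasts and for every other smooth target.

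We also compute the coefficient of $1/N$ from the eigenvalue distribution of the reservoir. When $\beta>0$, optimal reservoirs must approach the edge of stability, and the usual random reservoirs are strictly suboptimal. The lower bounds, and the convergence to the error of the optimal filter, hold for every observable SRB measure, without uniform hyperbolicity.
\end{abstract}

\begin{keyword}
Generalised Synchronisation \sep Reservoir Computing \sep Nonlinear Filtering
\end{keyword}
\end{frontmatter}

\section{Introduction}
\subsection{Reservoir Computing with Noisy Observations}

A reservoir computer \cite{Jaeger,Maass} passes a signal through a fixed dynamical system and trains only a readout of the resulting state. Hart \cite{Hart} studied the continuous time setting, where the signal is a scalar observation $\omega$ of a hidden flow $\phi^t$ on a manifold $M$. With white noise on the observations, a linear reservoir with $N$ neurons obeys
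\begin{align}
dX_t=-AX_t\,dt+C\big(\omega\phi^t(m)\,dt+\sigma\,dW_t\big), \label{SDE}
\end{align}
where the eigenvalues of $A\in\R^{N\times N}$ have positive real part and $C\in\R^N$. Hart showed that after transients the state is the value of the generalised synchronisation (GS)
\begin{align}
f(m)=\int_0^\infty e^{-A\tau}C\,\omega\phi^{-\tau}(m)\,d\tau \label{GS}
\end{align}
at the current source state, plus an Ornstein--Uhlenbeck process. He proved that $f$ generically embeds the fixed points of the source, and suggested using the form of the noise term to analyse the reconstruction error.

Global embedding theorems are now available in discrete time \cite{GHO} and continuous time \cite{AOR}, alongside related results on observers \cite{AP,BABS}. An embedding guarantees that the error vanishes with $\sigma$. It does not say how the error compares with that of the best possible method, how many neurons are needed to come close, or how $A$ should be chosen. We answer these three questions.

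Suppose that the source evolves on a hyperbolic attractor with entropy $h$, and that the readout is to recover the clean signal $\omega(m)$. Let $\dot\omega$ be the derivative of $\omega$ along the flow and $p_*$ the height of the peak of its power spectral density. Theorem \ref{main} states that, for the best reservoir with $N$ neurons and $\sigma\to0$,
\begin{align}
\frac{\text{mean square error}}{\sigma^2}=2h+\frac{\beta}{N}+o\Big(\frac1N\Big),
\qquad \beta=\frac{\mathbb{E}\,\dot\omega^2}{p_*}. \label{law}
\end{align}
The two terms come from different directions in $M$. The past of the signal contains a finite amount of information about the unstable coordinates, and this costs every method $2h\sigma^2$. It contains an unlimited amount about the \emph{phase}, meaning the position along the orbit. A neuron with eigenvalue $a$ retains only an amount $p(a)\le p_*$ of this, where $p$ is the harmonic extension of the spectral density to the right half plane.

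The paper is organised as follows. Section \ref{setting} defines the quantities in \eqref{law}. Section \ref{lower} proves the lower bound. Section \ref{upper} constructs readouts that attain it, without assuming that the GS is differentiable. Section \ref{design} deduces \eqref{law} and its consequences for reservoir design. Technical lemmas are in the Appendix.

The closest earlier work is that of Casdagli, Eubank, Farmer and Gibson \cite{CEFG}, who compared delay reconstructions by their amplification of small noise and asked which coordinates are optimal. Fisher information was used to measure the memory of linear networks in \cite{GHS}, and the noise sensitivity of observers is tuned numerically in \cite{BF}. The term $2h$ is to be expected from Duncan's information identity \cite{Duncan} and from the collapse of Kalman covariances onto the unstable subspace \cite{Bocquet}. We borrow the local Gaussian approximation and one-step estimator of H\'ajek and Le Cam \cite{vdV}, orthonormal rational bases from system identification \cite{HVW}, and the use of analyticity in the eigenvalues from \cite{AP,BABS}. Proposition \ref{bode} is a relative of the time-varying Bode integral \cite{Iglesias}. To our knowledge the order $1/N$, its exact coefficient and the description of the optimal spectra are new.

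\section{GS for Linear Reservoir Systems with Noise}
\label{setting}

Let $\cV$ be a smooth vector field on a compact Riemannian manifold $M$, with flow $\phi^t$. We fix an observation function $\omega$ and a target $u$ in $C^\infty(M,\R)$. The choice $u=\omega$ is filtering and $u=\omega\phi^t$ is forecasting. We write $\dot\omega,\dot u$ for their Lie derivatives along $\cV$. For functions on $(0,\infty)$ we write $\langle g,s\rangle=\int_0^\infty gs$ and $\|g\|$ for the $L^2$ norm. The positive constants $K,c$ may change from line to line.

The state of the source is drawn from its physical measure.

\begin{defn}
(SRB measure) An ergodic invariant probability measure $\mu$ is an SRB measure if it has a positive Lyapunov exponent and its conditional measures on unstable manifolds are absolutely continuous.
\end{defn}

Throughout, $\mu$ is an SRB measure with support $\Lambda$ and entropy $h$. We write $E^u$ for the unstable Oseledets space and $E^{cu}=E^u\oplus\R\cV$. We use two standard facts \cite{LY,BP}. First, $h$ is the sum of the positive Lyapunov exponents. Second, there is a measurable partition, almost every element of which lies in an open unstable disc and carries an absolutely continuous conditional measure. The derivative of $\phi^{-\tau}$ along each such disc decays exponentially, uniformly on the disc.

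The past signal at $m$, and its variation in a direction $v\in T_mM$, are
\begin{align*}
\omega_m(\tau)=\omega\phi^{-\tau}(m),\qquad s_v(\tau)=D\omega(T_m\phi^{-\tau}v),\qquad \tau\ge0 .
\end{align*}
For the flow direction we write $s^0_m=s_{\cV(m)}$, so $s^0_m(\tau)=\dot\omega\phi^{-\tau}(m)$.

\begin{defn}
(Observable) The source is observable if $m\mapsto\omega_m$ is injective on $\Lambda$, and $v\mapsto s_v$ is injective on $T_mM$ for every $m\in\Lambda$.
\end{defn}

We assume observability throughout. It holds for generic $\omega$ when $\cV$ has finitely many fixed points, each with simple spectrum \cite{AOR}. By compactness it gives a time $T_0$ such that
\begin{align}
\int_0^{T_0}s_v^2\ge c|v|^2\qquad(m\in\Lambda,\ v\in T_mM). \label{obs}
\end{align}

A reservoir stores finitely many linear functionals of the noisy past, and it will be convenient to allow arbitrary ones.

\begin{defn}
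(Noise amplification) Let $\cH\subset L^1\cap L^2(0,\infty)$ have an orthonormal basis $g_1,\dots,g_N$. Put
\begin{align*}
f(m)=\big(\langle g_j,\omega_m\rangle\big)_{j\le N},\qquad X=f(m)+\sigma Y,
\end{align*}
where $m\sim\mu$ and $Y=(\int g_j\,dW)_j$ is an independent standard Gaussian vector. Then $e^-(\cH)$ and $e^+(\cH)$ are the lower and upper limits as $\sigma\to0$ of
\begin{align*}
\sigma^{-2}\inf_{\hat u}\mathbb{E}\,|\hat u(X)-u(m)|^2,
\end{align*}
with the infimum over measurable readouts. We define $e^\pm_{\rm opt}$ in the same way for readouts of the entire noisy past.
\end{defn}

The stationary state of \eqref{SDE} is equivalent to $X$ when $\cH$ is spanned by the components of $e^{-A\tau}C$. If $(A,C)$ is controllable, this is the set of real functions in the span of the $\tau^je^{-a\tau}$, where $a$ is an eigenvalue of $A$ and $j$ is less than its multiplicity. An uncontrollable pair gives a subspace of this, and so can do no better.

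We therefore identify a \emph{reservoir} with a list $\ba=(a_1,\dots,a_N)$ in the open right half plane that is closed under conjugation. Every such list is realised by a companion matrix. Lengthening the list enlarges $\cH$ and cannot increase $e^\pm$. We choose coordinates in which the components of $e^{-A\tau}C$ are orthonormal. Then $f$ is the GS \eqref{GS}, and the Lyapunov equation for the Gramian reads $A+A^\top=CC^\top$. Consequently, if $\dot y_i=-Ay_i+Cz_i$ and $w_i=z_i-C^\top y_i$, then
\begin{align}
\frac{d}{dt}\,y_i^\top y_j=z_iz_j-w_iw_j. \label{lossless}
\end{align}

Next we introduce the constants that depend on the target. For $v\in E^u$ the function $s_v$ decays exponentially, as do its derivatives.

\begin{defn}
(Optimal kernel) Let $k_m$ be the unique element of $\{s_v:v\in E^u(m)\}$ with $\langle k_m,s_v\rangle=Du(v)$ for all $v\in E^u(m)$. Put
\begin{align*}
e_*=\int\|k_m\|^2d\mu,\qquad r(m)=\dot u(m)-\langle k_m,s^0_m\rangle,\qquad R=\int r^2d\mu .
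\end{align*}
\end{defn}

By \eqref{obs}, $\|k_m\|$ is bounded. The function $r$ is the sensitivity of the target to the phase once the unstable coordinates have been refitted to the data.

\begin{prop}
\label{entropy}
If $u=\omega$ then $e_*=2h$ and $R=\int\dot\omega^2d\mu$.
\end{prop}

\begin{proof}
Fix a typical $m$ and a basis $v_1,\dots,v_n$ of $E^u(m)$. Put $z(t)=(D\omega\,T_m\phi^tv_i)_{i\le n}$ and $z_0(t)=\dot\omega\phi^t(m)$, and let $G=\int_{-\infty}^tzz^\top$ and $b=\int_{-\infty}^tzz_0$. At the point $\phi^t(m)$ we have $\|k\|^2=z^\top G^{-1}z$ and $r=z_0-z^\top G^{-1}b$. Hence
\begin{align*}
\frac{d}{dt}\log\det G=\|k\|^2,\qquad \frac{d}{dt}\,b^\top G^{-1}b=z_0^2-r^2 .
\end{align*}
Both $b^\top G^{-1}b$ and $\log\det G-2\log\operatorname{vol}(T_m\phi^tv_1,\dots,T_m\phi^tv_n)$ are finite measurable functions of $\phi^t(m)$ alone. By recurrence they are bounded along a sequence $t\to\infty$. The volume grows at exponential rate $h$. Integrate the two identities, divide by $t$, and apply Birkhoff's theorem for nonnegative functions.
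\end{proof}

It remains to measure what the reservoir knows about the phase. For $s$ in $L^2$ or $L^\infty$ put $Ps=\sum_j\langle g_j,s\rangle g_j$.

\begin{defn}
(Phase information) The phase information of $\cH$ is $I(m)=\|Ps^0_m\|^2$. Let $S$ be the spectral measure of $\dot\omega$, defined by $\int\dot\omega\cdot\dot\omega\phi^t\,d\mu=\int e^{i\xi t}dS(\xi)$, and put
\begin{align*}
p(a)=\int\frac{2\re a}{|a+i\xi|^2}\,dS(\xi),\qquad p_*=\sup_{\re a>0}p(a).
\end{align*}
\end{defn}

The function $p$ is $2\pi$ times the Poisson integral of $S$. It is positive and harmonic, and $p(\bar a)=p(a)$. Moreover $p_*\in(0,\infty]$ is the least constant with $dS\le p_*\,d\xi/2\pi$. In particular $p_*$ is finite if the autocorrelation of $\dot\omega$ is integrable.

\begin{lemma}
\label{phase}
For every $\cH$ we have $\int I\,d\mu\le p_*\dim\cH$. For a reservoir,
\begin{align*}
\int I\,d\mu=\sum_{j=1}^Np(a_j),\qquad \int|I\phi^t-I|\,d\mu\le2|t|\int\dot\omega^2d\mu .
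\end{align*}
\end{lemma}

\begin{proof}
With $\hat g(\xi)=\int g(\tau)e^{-i\xi\tau}d\tau$ we have $\int|\langle g,s^0_m\rangle|^2d\mu=\int|\hat g|^2dS\le p_*\|g\|^2$. Summing over an orthonormal basis gives the first claim. Summing over the basis \eqref{TM} gives the second. Finally $I\phi^t(m)=|y_0(t)|^2$, where $y_0$ is the bounded response to $z_0(t)=\dot\omega\phi^t(m)$. By \eqref{lossless} its derivative is $z_0^2-w_0^2$, and by stationarity $w_0^2$ has the same mean as $z_0^2$.
\end{proof}

The last estimate does not depend on $N$. This will let us use ergodicity in place of a mixing assumption.

\section{A Lower Bound on the Error}
\label{lower}

We start with a bound of Cram\'er--Rao type. Define
\begin{align}
c_\cH(m)=\min\big\{\|g\|^2:\ g\in\cH,\ \langle g,s_v\rangle=Du(v)\ \text{for all }v\in E^{cu}(m)\big\}, \label{cH}
\end{align}
with the value $\infty$ if no $g$ qualifies. Only derivatives along $E^{cu}$ appear, and these exist however slow the reservoir is.

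\begin{lemma}
\label{CR}
We have $e^-(\cH)\ge\int c_\cH\,d\mu$ and $e^-_{\rm opt}\ge e_*$.
\end{lemma}

\begin{proof}
Write $m=\phi^s(m_1)$, where $m_1\sim\mu$ and $s$ is independent and uniform on $(0,1)$. Extra information can only help the readout, so we reveal the partition element containing $m_1$. By Fatou's lemma it suffices to prove the bound conditionally on this element. Now $m=m(\theta)$, where $\theta=(\theta_1,s)$ has a density on an open subset of Euclidean space and $Dm(\theta)$ has image $E^{cu}$. Let $b(\theta)$ be the gradient of $u(m(\theta))$. By dominated convergence $f(m(\theta))$ has derivative $J(\theta)\zeta=Ps_{Dm(\theta)\zeta}$, where we identify $\cH$ with $\R^N$.

Fix $t>0$, take an independent $\zeta\sim\mathcal N(0,t\mathbb{I})$, and reveal $\theta'=\theta-\sigma\zeta$ as well. Translation is continuous in $L^1$, so as $\sigma\to0$ the law of $(\theta',\zeta)$ converges in total variation to that of $(\theta,\zeta)$. Given $(\theta',\zeta)$, the vector $X'=\sigma^{-1}(X-f(m(\theta')))$ is Gaussian with identity covariance, and its mean tends to $J(\theta')\zeta$. Thus the law of $(\theta',\zeta,X')$ converges in total variation to that of $(\theta,\zeta,J\zeta+Y)$. Also $\sigma^{-1}(u(m)-u(m(\theta')))-b(\theta')^\top\zeta\to0$ in probability.

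For the bounded Lipschitz loss $\min(x^2,L)$, the lower limit of the rescaled error is therefore at least the least error in estimating $b^\top\zeta$ from $(\theta,J\zeta+Y)$. The conditional law of $b^\top\zeta$ is Gaussian with variance $b^\top(t^{-1}\mathbb{I}+J^\top J)^{-1}b$, and its mean is the best estimate. Let $L\to\infty$ and then $t\to\infty$. The variance increases to $\min\{|g|^2:J^\top g=b\}=c_\cH$, which proves the first claim.

For the second claim reveal $s$ too. Then $\sigma^{-1}(\omega_{m(\theta'+\sigma\zeta)}-\omega_{m(\theta')})$ converges in $L^2(0,\infty)$ to $s_{Dm(\theta')\zeta}$. By the Cameron--Martin formula the corresponding shifts of white noise converge in total variation. The same argument applies, with $E^u$ in place of $E^{cu}$ and $L^2$ in place of $\cH$. The minimum in \eqref{cH} is now $\|k_m\|^2$.
\end{proof}

Before taking $N$ large, we show that every reservoir falls short of $2h$ by an explicit amount.

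\begin{prop}
\label{bode}
If $u=\omega$, then every reservoir satisfies
\begin{align*}
e^-(\ba)\ge2h+\int\frac{\dot\omega^2}{I}\,d\mu\ge2h+\frac{\big(\int|\dot\omega|\,d\mu\big)^2}{\sum_jp(a_j)} .
\end{align*}
\end{prop}

\begin{proof}
The second inequality follows from Cauchy--Schwarz and Lemma \ref{phase}. For the first we may assume $\int c_\cH\,d\mu<\infty$. Fix a typical $m$, put $v_0=\cV(m)$, and let $v_1,\dots,v_n$ be a basis of $E^u(m)$. Let $z_i(t)=D\omega\,T_m\phi^tv_i$ and $y_i(t)=\int_0^\infty e^{-A\tau}Cz_i(t-\tau)\,d\tau$.

The minimisers in \eqref{cH} along the orbit give a locally square integrable $g(t)\in\R^N$ with $z_i=g^\top y_i$. Hence every combination of the $y_i$ solves $\dot y=(-A+Cg^\top)y$. If it vanishes at one time, then it and the corresponding combination of the $z_i$ vanish at all times. By observability, the Gram matrix $G(t)=(y_i^\top y_j)$ is therefore always positive definite.

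We have $z^\top G^{-1}z=c_\cH$ and $w^\top G^{-1}w\ge w_0^2/G_{00}$. So \eqref{lossless} gives
\begin{align*}
\frac{d}{dt}\log\frac{\det G}{G_{00}}
=z^\top G^{-1}z-w^\top G^{-1}w-\frac{z_0^2-w_0^2}{G_{00}}
\le\Big(c_\cH-\frac{\dot\omega^2}{I}\Big)\phi^t(m).
\end{align*}
As in Proposition \ref{entropy}, $t^{-1}\log(\det G/G_{00})\to2h$ along a sequence of recurrence times. Birkhoff's theorem and Lemma \ref{CR} finish the proof.
\end{proof}

For large $N$ we can improve the numerator to its sharp value, for any target. The second part of the next theorem covers all linear summaries of the past, including averaged delay coordinates and principal components.

\begin{theorem}
\label{lowerthm}
\textup{(i)} Let $\ba_N$ be reservoirs with $N$ neurons, for a sequence of $N\to\infty$. If $\limsup N^{-1}\sum_{a\in\ba_N}p(a)\le\bar p\in(0,\infty)$, then
\begin{align*}
\liminf_{N\to\infty}N\big(e^-(\ba_N)-e_*\big)\ge R/\bar p .
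\end{align*}
\textup{(ii)} If $p_*<\infty$, then any spaces $\cH_N$ of dimension $N$ satisfy
\begin{align*}
\liminf_{N\to\infty}N\big(e^-(\cH_N)-e_*\big)\ge\Big(\int|r|\,d\mu\Big)^2\Big/p_* .
\end{align*}
The right side can be replaced by $R/p_*$ if, for every smooth $w$,
\begin{align}
\Gamma_w(\tau,\tau'):=\operatorname{Cov}_\mu\big(w,\ \dot\omega\phi^{-\tau}\cdot\dot\omega\phi^{-\tau'}\big)\in L^2\big((0,\infty)^2\big). \label{mix}
\end{align}
\end{theorem}

Condition \eqref{mix} holds, for example, when $\mu$ is exponentially mixing of order three.

\begin{proof}
In both cases call the space $\cH_N$. Fix $\epsilon>0$, and let $P'$ be the projection for the reservoir consisting of $\lceil\epsilon N\rceil$ copies of $1$. Enlarge $\cH_N$ to a space containing the range of $P'$, by joining the lists in case (i) and adding the spaces in case (ii). Let $\tilde I$ be the phase information of the enlarged space, and put $\psi_N=(\epsilon+\tilde I/N)^{-1}\le1/\epsilon$.

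Fix a typical $m$ and let $g\in\cH_N$ satisfy the constraints in \eqref{cH}. Then $g-k_m$ is orthogonal to $k_m$, so $\|g\|^2-\|k_m\|^2=\|g-k_m\|^2$. By Lemma \ref{approx}(c), $k_m-P'k_m$ has $L^2$ norm $O(1/N)$ and $L^1$ norm $o(1)$. Hence
\begin{align*}
|r(m)|-o(1)\le|\langle g-P'k_m,s^0_m\rangle|\le\big(\|g-k_m\|+O(1/N)\big)\sqrt{N/\psi_N}.
\end{align*}
Thus $N(c_{\cH_N}-\|k_m\|^2)\ge r^2\psi_N-o(1)$ almost everywhere. The left side is nonnegative. So for any bounded $w$ with $0\le w\le r^2$, dominated convergence and Lemma \ref{CR} give
\begin{align}
\liminf N\big(e^-(\cH_N)-e_*\big)\ge\liminf\int w\psi_N\,d\mu . \label{wpsi}
\end{align}

(i) By Lemma \ref{phase}, $\int|\psi_N\phi^t-\psi_N|\,d\mu\le K|t|/(\epsilon^2N)$. Replacing $w$ by its time average over $[0,T]$ therefore changes $\int w\psi_N\,d\mu$ by $O(T/N)$. As $T\to\infty$ this average tends to $\int w\,d\mu$ in $L^1$. It follows that $\int w\psi_N-\int w\int\psi_N\to0$. By Jensen's inequality and Lemma \ref{phase},
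\begin{align*}
\liminf\int\psi_N\,d\mu\ge\big(\epsilon+\bar p+\epsilon p(1)\big)^{-1}.
\end{align*}
Let $\epsilon\to0$ and $w\uparrow r^2$.

(ii) Here $\int\psi_N^{-1}\le\epsilon+(1+\epsilon)p_*+o(1)$. The first claim follows from \eqref{wpsi} and $\int w\psi_N\ge(\int\sqrt w)^2/\int\psi_N^{-1}$. Now assume \eqref{mix} and let $w>0$ be smooth. For an orthonormal basis $g_j$ of the enlarged space, Bessel's inequality gives
\begin{align*}
\int w\tilde I-\int w\int\tilde I=\sum_j\iint g_j(\tau)g_j(\tau')\Gamma_w(\tau,\tau')\,d\tau\,d\tau'=O(\sqrt N).
\end{align*}
Since $\int w\psi_N\ge(\int w)^2/\int w\psi_N^{-1}$, we get $\liminf\int w\psi_N\ge\int w/(\epsilon+(1+\epsilon)p_*)$. Because $\psi_N\le1/\epsilon$, this extends to bounded $w\ge0$ by approximation in $L^1$. We conclude as in (i).
\end{proof}

\section{Readouts that Attain the Bound}
\label{upper}

Our readouts first locate the nearest point of $f(\Lambda)$ and then make one linear correction.

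\begin{lemma}
\label{onestep}
Suppose that $f$ is injective on $\Lambda$ and that $m\mapsto g_m\in\cH$ is continuous on $\Lambda$. Put
\begin{align*}
\rho(m,m')=u(m')-u(m)-\langle g_{m'},\omega_{m'}-\omega_m\rangle .
\end{align*}
If $\rho(m,m')=o(|f(m')-f(m)|)$ uniformly as $d(m,m')\to0$ in $\Lambda$, then $e^+(\cH)\le\int\|g_m\|^2d\mu$.
\end{lemma}

\begin{proof}
Identify $\cH$ with $\R^N$. Let $\hat m$ be a measurable minimiser of $|X-f(\cdot)|$ on $\Lambda$, and set $\hat u=u(\hat m)+g_{\hat m}^\top(X-f(\hat m))$. Then
\begin{align*}
\hat u-u(m)=\rho(m,\hat m)+\sigma g_{\hat m}^\top Y,\qquad |f(\hat m)-f(m)|\le2\sigma|Y| .
\end{align*}
By injectivity and compactness, $\hat m\to m$ as $\sigma\to0$, and $|\rho(m,m')|\le K|f(m')-f(m)|$ on all of $\Lambda^2$. So $(\hat u-u(m))/\sigma$ is bounded by $K|Y|$ and tends to $g_m^\top Y$. Dominated convergence completes the proof.
\end{proof}

Injectivity will come from counting zeros. Let
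\begin{align*}
\Delta_{m,m'}(a)=\langle e^{-a\tau},\omega_{m'}-\omega_m\rangle,\qquad \Delta_v(a)=\langle e^{-a\tau},s_v\rangle .
\end{align*}
For a reservoir, $f(m)=f(m')$ if and only if $\Delta_{m,m'}$ vanishes on $\ba$, counting multiplicity. Likewise $Ps_v=0$ if and only if $\Delta_v$ vanishes on $\ba$. By Hurwitz's theorem, the members of a compact family of nonzero holomorphic functions on a domain have a bounded number of zeros in any compact subset.

\subsection{Differentiable generalised synchronisation}

Choose $\kappa\ge0$ with $\sup_M\|T\phi^{-t}\|\le Ke^{\kappa t}$ for $t\ge0$. If every eigenvalue has real part greater than $\kappa$, then differentiation under the integral shows that $f$ is $C^1$, as in \cite{Hart}. Such reservoirs approach the optimal filter for every SRB measure, including that of the Lorenz attractor \cite{Tucker} with a generic observation function.

\begin{theorem}
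\label{first}
Let $\ba_N$ be reservoirs with $N$ eigenvalues in a fixed compact set $\cK\subset\{\re a>\kappa\}$. Then
\begin{align*}
\lim_{N\to\infty}e^\pm(\ba_N)=e^\pm_{\rm opt}=e_* .
\end{align*}
\end{theorem}

\begin{proof}
By Lemma \ref{CR} it suffices to show that $\limsup e^+(\ba_N)\le e_*$. The functions $\Delta_{m,m'}/d(m,m')$ for $m\ne m'$ in $\Lambda$, together with the $\Delta_v$ for unit vectors $v$ over $\Lambda$, form a compact family of nonzero holomorphic functions on $\{\re a>\kappa\}$. So for large $N$ the GS is an injective immersion on $\Lambda$.

Fix $T\ge T_0$ and $\kappa'>\kappa$ to the left of $\cK$. Let $P'$ be the projection for the shifted list $\ba_N-\kappa'$, and put
\begin{align*}
\Pi w=e^{-\kappa'\tau}P'\big(e^{\kappa'\tau}1_{[0,T]}s_w\big)\in\cH,\qquad w\in T_mM .
\end{align*}
By Lemma \ref{approx}(a), $P'$ tends strongly to the identity. Hence $e^{\kappa'\tau}(\Pi w-1_{[0,T]}s_w)\to0$ in $L^2$, uniformly over unit vectors $w$. The bilinear forms $\langle\Pi w,s_v\rangle$ therefore converge uniformly to $\int_0^Ts_ws_v$, which is positive definite by \eqref{obs}. For large $N$ there is thus a unique $g_m\in\Pi(T_mM)$ with $\langle g_m,s_v\rangle=Du(v)$ for all $v\in T_mM$. It is continuous in $m$, and uniformly
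\begin{align*}
\|g_m\|^2\to c_T(m):=\max_{v\ne0}\frac{Du(v)^2}{\int_0^Ts_v^2}.
\end{align*}
Lemma \ref{onestep} applies by Taylor's theorem, and gives $\limsup e^+(\ba_N)\le\int c_T\,d\mu$.

As $T\to\infty$, compactness of the unit sphere shows that $c_T$ decreases to the maximum of $Du(v)^2/\|s_v\|^2$ on the invariant space $E'(m)=\{v:s_v\in L^2\}\supset E^u(m)$. It remains to check that $E'=E^u$ almost everywhere. On $E'(m)$ we have $\|s_v\|^2\le K(m)|v|^2$, with $K(m)$ finite and measurable. By \eqref{obs}, replacing $v$ by $T\phi^{-T_0}v$ multiplies $\|s_v\|^2$ by at most $1-c/K(m)$. By Birkhoff's theorem $\|s_{T\phi^{-t}v}\|$ decays exponentially. Then so does $|T\phi^{-t}v|$, again by \eqref{obs}, and $v\in E^u$.
\end{proof}

\subsection{Slow neurons and hyperbolic attractors}

We will see that the best coefficient of $1/N$ requires eigenvalues near the imaginary axis. There the GS need not be differentiable in the stable directions. To control it we assume uniform hyperbolicity.

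\begin{defn}
(Hyperbolic attractor) We call $\Lambda$ a hyperbolic attractor if it attracts a neighbourhood, contains no fixed point, and has a continuous invariant splitting $T_\Lambda M=E^s\oplus\R\cV\oplus E^u$ with the following properties. The backward flow contracts $E^u$ at a uniform exponential rate, and $\|T\phi^t|_{E^s}\|\le Ke^{-\chi t}$ for $t\ge0$ and some $\chi>0$.
\end{defn}

In this case $r$ is bounded. The next result says that a bounded number of slow neurons can locate the stable coordinate so accurately that the other neurons attain their Cram\'er--Rao bound.

\begin{prop}
\label{decode}
Let $\Lambda$ be a hyperbolic attractor and $0<\gamma<\chi$. Let $\cD\subset\{0<\re a<\gamma\}$ and $\cK\subset\{\re a>\gamma\}$ be compact. There is an $n_0$ such that, for all reservoirs $\mathbf d$ in $\cD$ and $\ba$ in $\cK$ with at least $n_0$ neurons each,
\begin{align*}
e^+(\mathbf d\cup\ba)\le\int c_{\ba}\,d\mu .
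\end{align*}
\end{prop}

\begin{proof}
We use the cases (A), (B), (C) and the compact family $\mathcal F$ of Lemma \ref{cases}. Choose $n_0$ so that
\begin{enumerate}
\item each member of $\mathcal F$ has fewer than $n_0$ zeros in $\cD$;
\item each $\Delta_v$ with $0\ne v\in E^{cu}$ has fewer than $n_0$ zeros in $\cK$;
\item each $\Delta_{m,m'}$ with $m\ne m'$ has fewer than $n_0$ zeros in at least one of $\cD$ and $\cK$.
\end{enumerate}
The first two are possible by compactness. If the third were impossible, there would be a sequence of pairs for which both numbers of zeros tend to infinity. In each case of Lemma \ref{cases} this contradicts Hurwitz's theorem.

By property 3, the GS $f$ of $\mathbf d\cup\ba$ is injective on $\Lambda$. By property 2, the minimiser $g_m$ in \eqref{cH} for the reservoir $\ba$ exists and is continuous on $\Lambda$. Also $\int e^{\gamma\tau}|g_m|\le K$. We verify the remaining hypothesis of Lemma \ref{onestep}. Take distinct points with $d(m_n,m_n')\to0$, and write $\rho_n=\rho(m_n,m_n')$, $\Delta_n=\Delta_{m_n,m_n'}$ and $F_n=|f(m_n')-f(m_n)|$. It suffices to find a subsequence with $\rho_n/F_n\to0$, so we may assume case (B) or (C).

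In case (B) we have $|\rho_n|\le Ke^{-\gamma T_n}$. By property 1 there are $a\in\mathbf d$ and $j$ less than its multiplicity such that the $j$th derivative of the limit of $e^{aT_n}\Delta_n(a)$ is nonzero at $a$. Each of $\Delta_n(a),\dots,\Delta_n^{(j)}(a)$ is at most $KF_n$ in modulus. Hence $c\le KT_n^je^{T_n\re a}F_n$. Since $\re a<\gamma$, we get $\rho_n/F_n\to0$.

In case (C), dominated convergence gives $\rho_n/\epsilon_n\to Du(v)-\langle g_m,s_v\rangle=0$. It also gives $\liminf F_n/\epsilon_n\ge\|Ps_v\|$, where $P$ is the projection for $\ba$. This is positive by property 2.
\end{proof}

We can now compute the error of a large reservoir from its eigenvalues. The following definition asks that there be slow neurons to spare.

\begin{defn}
(Spectral law, slow modes) A sequence of reservoirs $\ba_N$ with $N$ neurons has spectral law $\pi$ if the empirical distributions of $\ba_N$ converge weakly to a probability measure $\pi$ on $\{\re a>0\}$, and $N^{-1}\sum_{a\in\ba_N}p(a)\to\int p\,d\pi<\infty$. It has slow modes if for every $\epsilon>0$ there are $\gamma\in(0,\chi)$ with $\pi\{\re a\le\gamma\}<\epsilon$, and a compact set $\cD\subset\{0<\re a<\gamma\}$ in which the number of eigenvalues tends to infinity.
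\end{defn}

Slow modes are automatic if the support of $\pi$ reaches the imaginary axis. If $\pi$ has compact support in the open half plane, they can be supplied by changing $o(N)$ eigenvalues.

\begin{theorem}
\label{spectral}
Let $\Lambda$ be a hyperbolic attractor. If $\ba_N$ has spectral law $\pi$ and slow modes, then
\begin{align*}
e^\pm(\ba_N)=e_*+\frac{R}{N\int p\,d\pi}+o\Big(\frac1N\Big).
\end{align*}
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{lowerthm}(i). For the upper bound we first show that, if all the eigenvalues lie in a compact set $\cK\subset\{\re a>0\}$, then
\begin{align}
N\Big(\int c_{\ba_N}\,d\mu-e_*\Big)\to\frac{R}{\int p\,d\pi}. \label{CRlimit}
\end{align}
Let $v_1,\dots,v_n$ be an orthonormal basis of $E^u(m)$ and $q=(Du(v_i))_i$. By Lemma \ref{approx}(c), uniformly on $\Lambda$,
\begin{align*}
G_{ij}&:=\langle Ps_{v_i},Ps_{v_j}\rangle=\langle s_{v_i},s_{v_j}\rangle+O(N^{-2}),\\
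b_i&:=\langle Ps_{v_i},s^0_m\rangle=\langle s_{v_i},s^0_m\rangle+O(N^{-1/2}).
\end{align*}
So $G^{-1}$ and $b$ are bounded for large $N$. The Gram matrix of $Ps_{v_1},\dots,Ps_{v_n},Ps^0_m$ has blocks $G$, $b$ and $I(m)$, and $I\ge cN$ by Lemma \ref{LLN}. Inverting it by the Schur complement,
\begin{align*}
c_{\ba_N}=q^\top G^{-1}q+\frac{(\dot u-q^\top G^{-1}b)^2}{I-b^\top G^{-1}b}
=\|k_m\|^2+O(N^{-2})+\frac{r^2+O(N^{-1/2})}{I-O(1)} .
\end{align*}
Lemma \ref{LLN} also gives $I/N\to\int p\,d\pi$ almost everywhere. Dominated convergence proves \eqref{CRlimit}.

In the general case take $\epsilon,\gamma,\cD$ as in the definition of slow modes. Choose a compact $\cK\subset\{\re a>\gamma\}$ with $\pi(\cK)>1-\epsilon$ and $\pi(\partial\cK)=0$. We may take $\cD$ and $\cK$ invariant under conjugation. Discard the eigenvalues outside $\cD\cup\cK$. There remain $(\pi(\cK)+o(1))N$ in $\cK$, with limiting distribution $\pi(\cdot\mid\cK)$. Proposition \ref{decode} and \eqref{CRlimit} give
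\begin{align*}
\limsup N\big(e^+(\ba_N)-e_*\big)\le R\Big/\int_\cK p\,d\pi .
\end{align*}
Let $\epsilon\to0$.
\end{proof}

\section{Optimal Reservoirs and Random Reservoirs}
\label{design}

Optimising Theorem \ref{spectral} over $\pi$ gives the main result.

\begin{theorem}
\label{main}
Let $\Lambda$ be an observable hyperbolic attractor with SRB measure $\mu$. For every smooth target $u$,
\begin{align*}
\inf_{\ba}e^\pm(\ba)=e_*+\frac{R}{p_*N}+o\Big(\frac1N\Big),
\end{align*}
where the infimum is over all linear reservoirs with $N$ neurons, $e_*=e^\pm_{\rm opt}$, and $R/\infty=0$. In particular, for $u=\omega$,
\begin{align*}
\inf_{\ba}e^\pm(\ba)=2h+\frac{\beta}{N}+o\Big(\frac1N\Big),\qquad\beta=\frac1{p_*}\int\dot\omega^2d\mu .
\end{align*}
\end{theorem}

\begin{proof}
If $p_*<\infty$, the lower bound is Theorem \ref{lowerthm}(i) with $\bar p=p_*$, applied to reservoirs within $N^{-2}$ of the infimum. If $p_*=\infty$, it is the inequality $e^-\ge e_*$.

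For the upper bound fix any $a$ with $\re a>0$, and any $0<\gamma<\min(\chi,\re a)$. Let $\ba_N$ consist of $\lfloor\log N\rfloor$ or $\lfloor\log N\rfloor+1$ copies of $\gamma/2$, with the remaining eigenvalues in pairs $a,\bar a$. This sequence has slow modes and $\int p\,d\pi=p(a)$. Apply Theorem \ref{spectral} and let $p(a)\to p_*$. Theorem \ref{first} and Proposition \ref{entropy} identify the constants.
\end{proof}

The reservoirs in this proof do not depend on $u$. One design is therefore asymptotically optimal for filtering, for state estimation, and for forecasting at every fixed horizon. If the spectral density is continuous with a peak at $\xi_*$, then $p(a)\to p_*$ as $a\to i\xi_*$, and the design is a chain of weakly damped oscillators of frequency $\xi_*$. If $p_*<\infty$ and \eqref{mix} holds, Theorem \ref{lowerthm}(ii) shows that no other choice of $N$ linear functionals of the past does better to order $1/N$.

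We now compare this design with the customary ones.

\begin{cor}
Let $\Lambda$ be a hyperbolic attractor and $u=\omega$, so that $R=\int\dot\omega^2d\mu$.
\begin{enumerate}
\item[\textup{(i)}] Suppose $p_*<\infty$ and $N(e^-(\ba_N)-2h)\to\beta$. Then for each $\alpha>0$, only $o(N)$ eigenvalues have real part at least $\alpha$.
\item[\textup{(ii)}] Let $A=\alpha\mathbb{I}-\varrho Z$, where $Z$ has independent $\mathcal N(0,1/N)$ entries, $0<\varrho<\alpha$ and $\alpha-\varrho<\chi$. Let $C\neq0$ be deterministic. Then almost surely $N(e^\pm-2h)\to R/p(\alpha)$, whatever the spectral radius $\varrho$.
\item[\textup{(iii)}] Let the eigenvalues be independent and uniform on $(0,\alpha)$, as in the experiment of \cite{Hart}. Then almost surely $N(e^\pm-2h)\to\alpha R/\int_0^\alpha p(a)\,da$.
\item[\textup{(iv)}] In case \textup{(ii)}, and for all reservoirs with symmetric $A$,
\begin{align*}
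\liminf N(e^--2h)\ge\big(R/\operatorname{Var}_\mu\omega\big)^{1/2}.
\end{align*}
\end{enumerate}
\end{cor}

\begin{proof}
(i) By dominated convergence $p(a)\to0$ as $|a|\to\infty$ with $\re a\ge\alpha$. So $p$ attains its supremum over this closed half plane, and by the maximum principle that supremum is less than $p_*$. If a fixed proportion of the eigenvalues lay there along a subsequence, Theorem \ref{lowerthm}(i) would apply with $\bar p<p_*$.

(ii) The pair $(A,C)$ is almost surely controllable. Almost surely the eigenvalues of $Z$ become uniformly distributed on the unit disc \cite{Bai} and its spectral radius tends to $1$ \cite{Geman}. So $\pi$ is uniform on the disc with centre $\alpha$ and radius $\varrho$, and there are slow modes because $\alpha-\varrho<\chi$. Since $p$ is harmonic, $\int p\,d\pi=p(\alpha)$.

(iii), (iv) We have $dS=\xi^2dS_\omega$, where $S_\omega$ is the spectral measure of $\omega-\int\omega\,d\mu$. For real $a>0$ the inequality $2a/(a^2+\xi^2)\le1/|\xi|$ gives
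\begin{align*}
p(a)\le\int|\xi|\,dS_\omega\le\big(R\operatorname{Var}_\mu\omega\big)^{1/2}.
\end{align*}
Now (iii) follows from the law of large numbers and Theorem \ref{spectral}, and (iv) from Theorem \ref{lowerthm}(i).
\end{proof}

Since $p<p_*$ everywhere, the limits in (ii) and (iii) are strictly larger than $\beta$. The bound in (iv) is the root mean square angular frequency of the signal, whereas $\beta$ is the width of its spectral peak. The loss from symmetric or independent Gaussian weights is therefore large when the peak is sharp.

\section{Conclusions}

A linear reservoir whose size does not depend on the noise level can come arbitrarily close to the optimal nonlinear filter. On a hyperbolic attractor with $\beta>0$, bringing the filtering error within $\epsilon\sigma^2$ of the optimum $2h\sigma^2$ takes $(\beta+o(1))/\epsilon$ neurons. To this order the eigenvalues act only through the sum $\sum_jp(a_j)$, provided there are slow modes. Maximising the sum moves them to the edge of stability, outside the range where the GS is known to be differentiable.

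Our results concern the best readout for a fixed reservoir as $\sigma\to0$. They do not estimate the amount of data needed to learn that readout, or how small $\sigma$ must be for a given $N$. For attractors that are not uniformly hyperbolic, such as the Lorenz attractor, we have proved the lower bound and the convergence to $2h$, but not the matching upper bound of order $1/N$. The corresponding law for random nonlinear reservoirs is also open.

\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

We extend functions by zero to $\tau<0$ and complexify $\cH$. For a reservoir put
\begin{align}
B_j(s)=\prod_{l\le j}\frac{s-\bar a_l}{s+a_l},\qquad
\hat g_j(\xi)=\frac{\sqrt{2\re a_j}}{i\xi+a_j}\,B_{j-1}(i\xi),\qquad B=B_N . \label{TM}
\end{align}
Then $|B|=1$ on the imaginary axis and $g_1,\dots,g_N$ is an orthonormal basis of $\cH$. The orthogonal complement of $\cH$ in $L^2(0,\infty)$ is the image of $L^2(0,\infty)$ under the Fourier multiplier $B(i\xi)$; see \cite{HVW}. So if $g\in L^2(0,\infty)$ and $\hat y=\hat g/B(i\xi)$, then
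\begin{align}
\|g-Pg\|^2=\int_0^\infty|y|^2,\qquad\|Pg\|^2=\int_{-\infty}^0|y|^2 . \label{split}
\end{align}

\begin{lemma}
\label{approx}
Let $\cK\subset\{\re a>0\}$ be compact and $\alpha_0=\min_\cK\re a$. There are constants $K,K_\eta$ and $L\ge1$ such that every reservoir with $N\ge2$ eigenvalues in $\cK$ has these properties.
\begin{enumerate}
\item[\textup{(a)}] For $0<\eta\le1$ and $g$ vanishing on $\tau<0$,
\begin{align*}
\|g-Pg\|\le K(N\eta)^{-1}\|e^{\eta\tau}g\|_{W^{2,2}(\R)}.
\end{align*}
\item[\textup{(b)}] For $g\in\cH$ we have $\int_{LN}^\infty|g|\le Ke^{-N}\|g\|$.
\item[\textup{(c)}] For $0<\eta\le\min(1,\alpha_0/2)$ and $\|e^{\eta\tau}g\|_{W^{2,2}(0,\infty)}\le1$,
\begin{align*}
\|g-Pg\|\le K_\eta N^{-1},\qquad\|g-Pg\|_{L^1}\le K_\eta N^{-1/2}.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $1/B$ is bounded and holomorphic on $\re s\le0$. So, with $y$ as in \eqref{split}, the Fourier transform of $e^{\eta\tau}y$ is that of $e^{\eta\tau}g$ divided by $B(i\xi-\eta)$. Moreover
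\begin{align*}
|B(i\xi-\eta)|^{-2}=\prod_j\Big(1-\frac{4\eta\re a_j}{|a_j+\eta+i\xi|^2}\Big)
\le\exp\Big(-\frac{cN\eta}{1+\xi^2}\Big)\le\frac{(1+\xi^2)^2}{(cN\eta)^2}.
\end{align*}
Now use $\int_0^\infty|y|^2\le\int_\R e^{2\eta\tau}|y|^2$ and Plancherel's theorem.

(b) On the line $\re s=-\alpha_0/2$ each factor of $B$ has modulus at most $3$. Hence $\|e^{\alpha_0\tau/2}g_j\|\le\sqrt2\cdot3^{j-1}$, and $\|e^{\alpha_0\tau/2}g\|\le3^N\|g\|$ on $\cH$. Apply Cauchy--Schwarz and take $L$ large.

(c) Subtract from $g$ the solution of $(\partial_\tau+a_1)(\partial_\tau+a_2)g_0=0$ with the same value and derivative at $0$. Then $g_0\in\cH$, and $e^{\eta\tau}(g-g_0)$ is bounded in $W^{2,2}(\R)$. So (a) gives the first bound. For the second use Cauchy--Schwarz on $[0,LN]$. Beyond $LN$, use the decay of $g$ and apply (b) to $Pg$.
\end{proof}

\begin{lemma}
\label{LLN}
Suppose that $\Lambda$ contains no fixed point. Let $\ba_N$ lie in a compact set $\cK\subset\{\re a>0\}$ and have spectral law $\pi$. Then $I\ge cN$ on $\Lambda$ for large $N$, and $I/N\to\int p\,d\pi$ almost everywhere.
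\end{lemma}

\begin{proof}
Fix a smooth $\varphi\ge0$ supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. Let $\ell=\epsilon N$ with $\epsilon<1$, and $g(\tau)=\varphi(\tau/\ell)s^0_m(\tau)$. For large $N$ we have $\|g\|\le K\sqrt\ell$, and $\langle g,s^0_m\rangle\ge c\ell$ by \eqref{obs}. Lemma \ref{approx}(a) with $\eta=1/\ell$ gives $\|g-Pg\|\le K\epsilon\sqrt\ell$. With part (b) this gives $\|g-Pg\|_{L^1}\le K\sqrt\epsilon\,\ell+o(1)$. For a small fixed $\epsilon$ we conclude that
\begin{align*}
c\ell/2\le\langle Pg,s^0_m\rangle\le K\sqrt{\ell\,I(m)},
\end{align*}
which is the first claim.

For the second, let $m$ be a point whose backward orbit is equidistributed for $\mu$. Put
\begin{align*}
\theta_N(\xi)=\frac1N\sum_j\frac{2\re a_j}{|a_j+i\xi|^2}=-\frac1N\frac{d}{d\xi}\arg B(i\xi).
\end{align*}
These functions converge uniformly to $\theta(\xi)=\int2\re a\,|a+i\xi|^{-2}d\pi(a)$, which is continuous and vanishes at infinity. Increase $L$ so that $L>\sup\theta$. Let $x_N=N^{-1/2}1_{[0,LN]}s^0_m$ and $\hat y_N=\hat x_N/B(i\xi)$. Let $\nu_N$ be the image of $|y_N|^2d\tau$ under $\tau\mapsto\tau/N$. By Lemma \ref{approx}(b) and \eqref{split},
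\begin{align*}
I(m)/N=\|Px_N\|^2+o(1)=\nu_N(-\infty,0)+o(1).
\end{align*}

Fix $t\in\R$ and define functionals, uniformly bounded in the supremum norm, by
\begin{align*}
\Phi_N(\psi)=\frac1{2\pi}\int\psi(\xi)\,\hat x_N(\xi-t/N)\,\overline{\hat x_N(\xi)}\,d\xi .
\end{align*}
For $\psi(\xi)=e^{i\xi s}$ this equals $\int e^{it\tau/N}x_N(\tau)x_N(\tau-s)\,d\tau$. So equidistribution gives
\begin{align*}
\Phi_N(\psi)\to\int_0^Le^{itx}dx\int\psi\,dS .
\end{align*}
Integrating in $s$ against $L^1$ functions and taking uniform limits extends this to every $\psi$ that is a constant plus a continuous function vanishing at infinity.

By Plancherel's theorem $\int e^{itx}d\nu_N=\Phi_N(\psi_N)$, where $\psi_N(\xi)=B(i\xi)/B(i\xi-it/N)$ converges uniformly to $e^{-it\theta(\xi)}$. By L\'evy's continuity theorem, $\nu_N$ converges weakly to the image of $1_{[0,L]}dx\otimes dS$ under $(x,\xi)\mapsto x-\theta(\xi)$. This measure has no atoms, and gives $(-\infty,0)$ the mass $\int\theta\,dS=\int p\,d\pi$.
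\end{proof}

\begin{lemma}
\label{cases}
Let $\Lambda$ be a hyperbolic attractor and $0<\gamma<\chi$. There is a compact family $\mathcal F$ of nonzero holomorphic functions on $\{0<\re a<\gamma\}$ with the following property. Given points $m_n\ne m_n'$ in $\Lambda$, write $d_n=\omega_{m_n'}-\omega_{m_n}$ and $\Delta_n=\Delta_{m_n,m_n'}$. Along a subsequence $m_n\to m$ and one of these cases holds, with locally uniform convergence in $a$.
\begin{enumerate}
\item[\textup{(A)}] $m_n'\to m'\ne m$, and $\Delta_n\to\Delta_{m,m'}\not\equiv0$ on $\{\re a>0\}$.
\item[\textup{(B)}] There are $T_n\to\infty$ with $d(m_n,m_n')\le Ke^{-\gamma T_n}$ and $|d_n(\tau)|\le Ke^{\gamma(\tau-T_n)}$, and $e^{aT_n}\Delta_n(a)$ converges to a member of $\mathcal F$.
\item[\textup{(C)}] There are $\epsilon_n\to0$ and a unit vector $v\in E^{cu}(m)$ with $(m_n'-m_n)/\epsilon_n\to v$ in a chart, and $|d_n(\tau)|\le K\epsilon_ne^{\gamma\tau}$. Hence $d_n/\epsilon_n\to s_v$ pointwise, and $\Delta_n/\epsilon_n\to\Delta_v\not\equiv0$ on $\{\re a>\gamma\}$.
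\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\chi'\in(\gamma,\chi)$. By the stable manifold theorem \cite{BR,FH} there are $\delta,K_0>0$ with the following property. If $x,x'\in\Lambda$ lie on one strong stable manifold and their forward orbits stay within distance $\delta$, then
\begin{align}
d(\phi^tx,\phi^tx')\le K_0e^{-\chi't}\qquad(t\ge0). \label{stable}
\end{align}
The pairs in $\Lambda^2$ that satisfy \eqref{stable} and $d(x,x')=\delta$ form a compact set. Let $\mathcal F$ consist of their two-sided transforms
\begin{align*}
\int_{-\infty}^\infty e^{-a\tau}\big(\omega\phi^{-\tau}(x')-\omega\phi^{-\tau}(x)\big)\,d\tau .
\end{align*}
The difference in the integrand is at most $K\min(1,e^{\chi'\tau})$, so $\mathcal F$ is compact. Its members are nonzero by observability and uniqueness of the Fourier transform.

If case (A) holds along no subsequence, then $d(m_n,m_n')\to0$. By the local product structure, the local weak unstable manifold of $m_n$ meets the local strong stable manifold of $m_n'$ at a point $m_n''\in\Lambda$, and $\epsilon_n:=d(m_n,m_n'')\to0$. Let $T_n\le\infty$ be the first $\tau\ge0$ with $d(\phi^{-\tau}m_n'',\phi^{-\tau}m_n')=\delta$. Then $T_n\to\infty$, and for $\tau\ge0$
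\begin{align*}
d(\phi^{-\tau}m_n,\phi^{-\tau}m_n'')&\le K\epsilon_n,\\
d(\phi^{-\tau}m_n'',\phi^{-\tau}m_n')&\le K\min\big(1,e^{\chi'(\tau-T_n)}\big)\le Ke^{\gamma(\tau-T_n)} .
\end{align*}
The first line holds because the backward flow has bounded derivative along $E^{cu}$. The second follows from \eqref{stable}.

Suppose $\epsilon_n\le e^{-\gamma T_n}$ along a subsequence. Then $T_n<\infty$, since otherwise $m_n=m_n''=m_n'$. The two bounds in (B) follow. The pair $(m_n,m_n'')$ contributes $O(e^{(\re a-\gamma)T_n})$ to $e^{aT_n}\Delta_n(a)$. The pair $(m_n'',m_n')$ contributes the two-sided transform for $(\phi^{-T_n}m_n'',\phi^{-T_n}m_n')$, truncated to $\tau\ge-T_n$. Along a further subsequence this converges to a member of $\mathcal F$, so (B) holds.

Otherwise $\epsilon_n>e^{-\gamma T_n}$ for large $n$. Then $|d_n(\tau)|\le K\epsilon_ne^{\gamma\tau}$ and $d(m_n'',m_n')\le Ke^{-\chi'T_n}=o(\epsilon_n)$. The weak unstable discs are tangent to the continuous bundle $E^{cu}$. So along a subsequence $(m_n''-m_n)/\epsilon_n$ converges to a unit vector of $E^{cu}(m)$, and (C) holds.
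\end{proof}

\end{document}
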